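\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Repeated Merge Avoidance and Coin Fragmentation:\\ a Square-Root Law and a Logarithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under merge avoidance, coins are cut but never joined. We ask whether the money must eventually crumble into its smallest units. In our model the supply is $M$ satoshis, there are no fees, and every amount in the original transactions, change included, is at least $d$. We show that an adaptive adversary can force every online policy to cut all but $O(d^2)$ of the supply into single satoshis. Conversely, for $d\ge\sqrt M$, a simple local rule serves every sequence of payments forever with a fixed stock of $O(m^2\log(2d^2/M))$ coins, where $m=M/d$, and $\Omega(m^2)$ coins are necessary. For each given amount $v$ between $d$ and $M/2$, the optimal online guarantee on the number of coins needed to reach $v$ is $\Theta(\min\{v,(v/d)^2\})$. Finally, for $d\ge\sqrt M$, an adversary with $O_\varepsilon(\log m)$ wallets can force $\Omega_\varepsilon(m^{2-\varepsilon})$ coins, whereas with $o(\log m)$ wallets $m^{1+o(1)}\log(2d)$ coins suffice.
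\end{abstract}

\section{Introduction}

A blockchain transaction that spends several addresses suggests to every observer that they have one owner~\cite{fistful}. \emph{Merge avoidance}~\cite{hearn} removes this clue: each coin is moved by a transaction of its own, and the recipient keeps the pieces at separate addresses. Sim\~oes, Ferreira, Menasch\'e and Campos~\cite{source} measured its price by the number of transactions. They proved that minimizing this number is NP-hard for one payment with several targets, and observed that a greedy rule is optimal for one target with change. They left sequences of transactions for future work.

Sequences have a feature that a single payment does not show. Suppose that Alice receives her salary as five coins, and pays her rent to Bob with two of them and part of a third. Bob cuts one of these again when he pays Carol. No cut is ever undone, and every later holder of the pieces pays to move them separately. \emph{If nobody ever merges, must the money crumble into single satoshis?}

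Tiny payments certainly make it crumble. We therefore assume that every amount in the original transactions is at least $d$, out of a supply of $M$. If merging were allowed, $m=M/d$ coins would suffice at all times. Without merging, the obvious bounds are $M$ and the size of the whole transaction history. We show that the answer changes at $d=\sqrt M$, and that above this point merge avoidance squares the number of coins, up to a logarithmic factor (Table~\ref{tab}). For the full supply of Bitcoin, $\sqrt M$ is about $0.46$ BTC.

\begin{table}[t]
\centering
\begin{tabular}{l|l|l}
policy & setting & worst-case number of coins\\
\hline\hline
greedy rule & two wallets & at least $M-2d$\\
\hline
best online & any $d$ & at least $M-128d^2$\\
 & $d\ge\sqrt M$ & $\Omega(m^2)$ and $O(m^2\log(2d^2/M))$\\
 & $d\ge\sqrt M$, $C_\varepsilon\log(2m)$ wallets & $\Omega_\varepsilon(m^{2-\varepsilon})$\\
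 & $o(\log m)$ wallets & at most $m^{1+o(1)}\log(2d)$\\
\hline
best offline & $M\ge4d$ & $\Theta(m\log(2d))$\\
\hline
\end{tabular}
\caption{Fragmentation with supply $M$, minimum amount $d$ and $m=M/d$.}
\label{tab}
\end{table}

\medskip\noindent\textbf{Prior art.}
We know of no earlier bounds for this online problem beyond the obvious ones. If the future is known, it is the problem of decomposing a flow into few weighted paths. Paths with power-of-two weights, found by fixing parities, were introduced by Mumey et al.~\cite{mumey} and analyzed in terms of graph parameters in~\cite{caceres,grigorjew}. We borrow that device, but those algorithms need the entire graph in advance.

The closest online problem is carpooling~\cite{fagin,ajtai}; see~\cite{bansal} for recent bounds. There an adversary forces an imbalance linear in the number of participants by repeatedly pairing participants with equal scores. Our lower bounds build on this idea, and invariants on subset sums, such as the one in Theorem~\ref{thm:upper}, are also familiar from that setting. Here, however, there is no given score, the policy designs its own coins, and wallets vary in size.

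Comparing a rounded process with a continuous one through an identity like~\eqref{eq:dual} is the method of Rabani, Sinclair and Wanka~\cite{rsw} for load balancing. Lemma~\ref{lem:avg} is in the spirit of Chazelle's bounds on averaging systems~\cite{chazelle}. A similar contrast between constant and logarithmic width occurs for branching programs~\cite{brody,bgz}. Our proofs use none of these results.

\medskip\noindent\textbf{Contributions.}
We make three contributions.

\textit{\textbf{An impossibility result for online merge avoidance:}} against any online policy, an adaptive adversary can leave only $O(d^2/D)$ of the money in coins of value at least $D$, simultaneously for all $D\ge2$ and however large the supply is (Theorem~\ref{thm:lower}).

\textit{\textbf{A rule that stops fragmentation:}} paying every denomination in proportion, with suitable rounding, works forever without new cuts (Theorem~\ref{thm:upper}). Its number of coins is optimal up to a logarithmic factor. A variant is optimal up to a constant factor for any one prescribed amount between $d$ and $M/2$ (Theorem~\ref{thm:pay}). With knowledge of the future, $O(m\log(2d))$ coins suffice (Theorem~\ref{thm:offline}).

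\textit{\textbf{A threshold in the number of wallets:}} the attack does not need a large population. For $d\ge\sqrt M$, logarithmically many wallets force nearly quadratic fragmentation. With $o(\log m)$ wallets, the offline bound can be met online up to a factor $m^{o(1)}$ (Theorem~\ref{thm:width}).

\section{Repeated Merge Avoidance}

We use the value nodes and transactions of~\cite{source} and, as is done there, ignore fees. Fix integers $M\ge d\ge1$ and put $m=M/d$. Logarithms are binary, and $x_+=\max\{x,0\}$.

\begin{definition}[History]
An \emph{$(M,d)$-history} starts with value nodes, called \emph{sources}, of total value $M$, and continues with finitely many transactions. A transaction spends some unspent nodes and creates new nodes of the same total value. Every node has an integer value of at least $d$. The \emph{width} of the history is the largest number of nodes that are unspent at the same time.
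\end{definition}

If each wallet holds its balance in one node, the width is the largest number of nonempty wallets. Every transaction is a sequence of \emph{poolings} (two nodes become one) followed by \emph{divisions} (one node becomes two). The intermediate nodes also have value at least $d$, and the width does not grow. Hence we consider only these two operations.

\begin{definition}[Merge avoidance policy]
A \emph{policy} represents each unspent node by a multiset of \emph{coins}, which are positive integers adding up to its value. It begins by cutting the sources into coins. At each transaction it may cut the coins of the inputs further, and it distributes the resulting coins among the outputs. Coins are never joined. The policy is \emph{online} if it knows $M$, $d$ and the past, but not the future transactions.

For the coins in existence at a given time, $N$ denotes their number, and $P(v)$ denotes the least number of them that are together worth at least $v$.
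\end{definition}

The bound $d$ applies to nodes, and coins may be smaller. Pooling nodes does not merge their coins.

Both $N$ and $P(v)$ count transactions in the sense of~\cite{source}. Each piece that travels from an input coin to an output costs one transaction. Thus no step costs more than $N$, and collecting the whole supply costs exactly $N$. Likewise, $P(v)$ is the optimum of the single-target problem of~\cite{source} for a payer who holds all the money, and so is a lower bound for every payer.

Our adversary chooses each transaction after seeing the current coins. Its strategies succeed against randomized policies too. Against a deterministic policy they yield one fixed history.

\medskip\noindent\textbf{The greedy rule.}
The rule that is optimal for one payment takes coins in nonincreasing order and cuts the last one to make change. It does badly when repeated. Let one node hold the whole supply $M\ge2d$. As long as some integer $x\in[d,M-d]$ is not a prefix sum of the sorted coins, pay $x$ and then pool the two outputs. Every such round creates a coin. When the process ends, all integers in $[d,M-d]$ are prefix sums, so at least $M-2d$ coins are single satoshis.

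\subsection*{Impossibility Result}

No online policy does much better when $d$ is well below $\sqrt M$.

\begin{theorem}\label{thm:lower}
Against every online policy, and from any sources, the adversary can reach a state in which, for every integer $D\ge2$, the coins of value at least $D$ are worth less than $256d^2/D$ in total. In this state
\[
N\ge M-128d^2,\qquad P(v)\ge\min\Big\{\frac v4,\ \frac{v^2}{2048d^2}\Big\}\quad(0<v\le M).
\]
In particular, $N=P(M)\ge\min\{M/4,\,m^2/2048\}$.
\end{theorem}

The adversary picks amounts for which the large coins cannot be shared proportionally. It then sorts the outputs so that the imbalances accumulate, until large coins have to be cut.

Fix an integer $D\ge2$, and give a coin of value $c$ exactly $\lfloor c/D\rfloor$ \emph{marks}. Cutting never increases the total number of marks. We say that the adversary \emph{wins} when this number drops. Until then, every transaction conserves marks. A node of value $b$ with $k$ marks has \emph{density} $k/b\le1/D$.

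\begin{definition}
A \emph{$(V,\delta)$-separator} is an adversary strategy that starts from any one node of value at least $V$ and density $\rho\ge4\delta$. Using only the money of that node, in finitely many transactions it either wins or produces a node whose density differs from $\rho$ by more than $\delta$. Its \emph{width} is the largest number of nodes that it holds at once.
\end{definition}

\begin{lemma}\label{lem:base}
There is a $(4d,\frac1{16d})$-separator of width $2$.
\end{lemma}

\begin{proof}
Here $\frac1{4d}\le\rho\le\frac12$. The numbers $\rho x$, for $x=d,\dots,3d$, advance by steps of at most $1/2$ and span a length of at least $1/2$. If all were at distance less than $1/4$ from the integers, they would all be near the same integer, and their span would be less than $1/2$. So some $\rho x$ is at distance at least $1/4$ from every integer. Divide off a node of that value $x$, which leaves at least $d$. The new node has an integer number of marks, so its density differs from $\rho$ by at least $\frac1{4x}\ge\frac1{12d}$.
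\end{proof}

Given a $(V,\delta)$-separator, call the density intervals $[j\delta,(j+1)\delta)$, $j\ge0$, \emph{bins}. To \emph{sort} a collection of nodes, repeat the following round. Pool all nodes that lie in the same bin. If some node now has value at least $V$ and density at least $4\delta$, apply the separator to it. Otherwise, halt.

\begin{lemma}\label{lem:sort}
After finitely many rounds, sorting either wins or halts.
\end{lemma}

\begin{proof}
Suppose that it does not win. Let node $i$ have value $b_i$ and $k_i$ marks, and put
\[
\Psi=\sum_{j\ge1}\Psi_j,\qquad \Psi_j=\sum_i(k_i-j\delta b_i)_+ .
\]
Pooling within a bin changes no $\Psi_j$. A complete run of the separator replaces one node by several with the same total value and marks, so it decreases no $\Psi_j$.

Let $\rho$ be the density of the separator's input, and let $\rho'$ be an output density with $|\rho'-\rho|>\delta$. Some $j\delta$ with $j\ge1$ lies strictly between them. Since $\rho$ is the weighted mean of the output densities, there are outputs strictly on both sides of $j\delta$. Hence $\Psi_j$ strictly increases. There are only finitely many ways to distribute the value and the marks, so $\Psi$ cannot increase forever.
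\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $D$, and suppose that there are $t\ge1$ marks. Divide all the money into nodes with values in $[d,2d)$. Those that carry a mark are worth less than $2dt$ in total. Sort them with the separator of Lemma~\ref{lem:base}.

Suppose that all this ends without a win. The sorted nodes of density below $\frac1{4d}$ carry fewer than $t/2$ marks. The others occupy distinct bins with $4\le j\le16d/D$. Each of them has value below $4d$, and hence fewer than $4d/D$ marks. Therefore $t<t/2+64(d/D)^2$, that is,
\[
t<128(d/D)^2 .
\]
By restarting after every win, the adversary brings the number of marks below this bound. It does so for $D=2,\dots,M$ in turn. Later cuts preserve the bounds already achieved.

A coin of value $c\ge D$ satisfies $c<2D\lfloor c/D\rfloor$, which proves the first claim. The case $D=2$ gives the bound on $N$. For $P(v)$, take $D=\max\{2,\lceil512d^2/v\rceil\}$. The coins of value at least $D$ are worth less than $v/2$, so $P(v)\ge v/(2D)$. Finally, either $D=2$ or $D\le1024d^2/v$.
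\end{proof}

\section{Proportional Payments}

We now describe a policy that cuts coins only at the sources. A payer who spends a fraction of a node hands over about the same fraction of its coins of each denomination.

The policy has a parameter $K$ with $1\le K\le d$. Let $J\ge0$ be the largest integer with $(2^{J+1}-1)K\le d$. The denominations are $1,2,\dots,2^J$. A node of value $b$ should hold about $\lambda_jb$ coins of value $2^j$, where $\lambda_j=K/d$ for $j<J$, and $\lambda_J$ is determined by $\sum_j2^j\lambda_j=1$. The choice of $J$ gives
\[
K/d\le\lambda_J<3K/d .
\]

Let $p_0,\dots,p_J$ be reals for which $x=\sum_j2^jp_j$ is an integer. We \emph{round} them as follows. For $j=0,\dots,J-1$ in turn, choose $q_j\in\{\lfloor p_j\rfloor,\lfloor p_j\rfloor+1\}$ so that $2^{j+1}$ divides $x-\sum_{i\le j}2^iq_i$. Exactly one choice has the required parity. Then let $q_J$ be the integer for which $\sum_j2^jq_j=x$. Since $q_J-p_J=-\sum_{j<J}2^{j-J}(q_j-p_j)$, we have $|q_j-p_j|\le1$ for all $j\le J$.

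\begin{definition}[Proportional rule]
A source of value $b$ receives the coin counts obtained by rounding $(\lambda_jb)_j$. Pooling adds counts. When a node $Z$ of value $z=x+y$ with counts $(k_j)_j$ is divided into $X$ and $Y$, of values $x$ and $y$, the counts of $X$ are obtained by rounding $(k_jx/z)_j$, and $Y$ receives the rest.
\end{definition}

A payer needs to know only the amount and her own coins. Every node gets exactly the right value, so the rule can fail only by prescribing a negative count. We allow negative counts formally, and prove that they do not occur.

Fix $j$. The \emph{error} of a node $B$ of value $b$ is $e(B)=k_j(B)-\lambda_jb$. Sources have error at most $1$ in absolute value, and pooling adds errors. In a division,
\begin{equation}\label{eq:div}
e(X)=\frac xz\,e(Z)+\eta,\qquad e(Y)=\frac yz\,e(Z)-\eta,\qquad|\eta|\le1 .
\end{equation}

\begin{lemma}\label{lem:count}
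If $|e(B)|\le Kb/d$ for every node $B$ and every $j$, then the proportional rule is a valid policy, and at all times
\begin{equation}\label{eq:count}
N\le2Km\log(2+2d/K),\qquad P(M/2)\le8Km .
\end{equation}
\end{lemma}

\begin{proof}
All counts are nonnegative because $\lambda_j\ge K/d$. There are at most $m$ sources, so there are at most $\lambda_jM+m$ coins of value $2^j$. This is at most $2Km$ for $j<J$, and at most $4Km$ for $j=J$. Thus $N\le2Km(J+2)$, and $J+2\le\log(2+2d/K)$. The coins of value below $2^{J-2}$ are worth at most $2Km\,2^{J-2}\le M/2$. The other coins number at most $8Km$.
\end{proof}

For $K>d$ we define the rule to cut everything into satoshis. Then $N=M<Km$, so~\eqref{eq:count} still holds.

\subsection*{The Square-Root Law}

Every payment adds a rounding error, and the rule never tries to correct one. Nevertheless, the errors stay bounded.

\begin{theorem}\label{thm:upper}
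With $K=m$, the proportional rule serves every $(M,d)$-history, of any length, with
\[
N\le2m^2\log(2+2d^2/M),\qquad P(M/2)\le8m^2 .
\]
\end{theorem}

By Theorems~\ref{thm:lower} and~\ref{thm:upper}, the best online guarantee on $N/M$ tends to $1$ as $d/\sqrt M\to0$, and to $0$ as $d/\sqrt M\to\infty$.

\begin{proof}
Assume $m\le d$, since otherwise the bounds are immediate. Fix $j$, and put
\[
G(a)=\frac{a(M-a)}{d^2}+\frac ad .
\]
We claim that every set $S$ of unspent nodes, of total value $a$, has total error $|e(S)|\le G(a)$. Initially $|e(S)|\le|S|\le a/d$. Pooling creates no new subset sums.

Consider a division of $Z$ into $X$ and $Y$. Sets that contain both or neither are unaffected. By symmetry, let $S=A\cup\{X\}$, where $A$ contains neither and has value $a$. By~\eqref{eq:div},
\[
e(S)=\frac yz\,e(A)+\frac xz\,e(A\cup\{Z\})+\eta .
\]
The claim held for both sets on the right before the division. Since $G$ is quadratic and $x,y\ge d$,
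\[
|e(S)|\le\frac yz\,G(a)+\frac xz\,G(a+z)+1=G(a+x)-\frac{xy}{d^2}+1\le G(a+x).
\]
This proves the claim. For one node of value $b\ge d$, it gives $|e|\le G(b)\le bM/d^2=mb/d$. Now apply Lemma~\ref{lem:count}.
\end{proof}

For a prescribed amount, the two bounds match up to a constant factor and do not depend on the supply.

\begin{theorem}\label{thm:pay}
For every integer $v$ with $d\le v\le M/2$, there is an online policy, depending on $v$, that keeps $P(v)\le\min\{v,\,648(v/d)^2\}$ at all times. Hence the best online guarantee on $P(v)$ is $\Theta(\min\{v,(v/d)^2\})$.
\end{theorem}

\begin{proof}
The lower bound is in Theorem~\ref{thm:lower}. The bound $P(v)\le v$ always holds, and it settles $d=1$. Let $d\ge2$ and $d'=\lfloor d/2\rfloor\ge d/3$.

Paint sources red, one after another, until at least $2v$ is red. Of the last source, paint only the missing amount or $d$, whichever is larger. The red total $M'$ lies in $[2v,3v]$. Cut all the other money into satoshis.

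Suppose that a node of value $z=x+y$ with red share $r$ is divided. If $r\le\max\{x,y\}$, give the whole red share to the larger output. Otherwise $r>z/2$, and we give the outputs the shares $\lfloor rx/z\rfloor$ and $\lceil ry/z\rceil$. These fit in the outputs, and both are at least $d'$. In either case, unpainted satoshis fill the remainder.

The nonzero red shares thus form an $(M',d')$-history, which we serve by Theorem~\ref{thm:upper}. At most $8(M'/d')^2\le648(v/d)^2$ red coins are then together worth at least $M'/2\ge v$.
\end{proof}

\noindent\textbf{Known histories.}
The quadratic cost comes from not knowing the future. Standard flow rounding, applied to power-of-two weights as in~\cite{mumey,caceres}, gives the following benchmark.

\begin{theorem}\label{thm:offline}
Every $(M,d)$-history that is known in advance can be served with $O(m\log(2d))$ coins. If $M\ge4d$, some history requires $\Omega(m\log(2d))$ coins.
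\end{theorem}

\begin{proof}
If $d<16$, use satoshis. Otherwise, view each value node as an arc from the transaction that creates it to the one that spends it. Let the sources leave a common start vertex, let the final nodes enter a common end vertex, and add a return arc of value $M$. The values form a circulation $f$ with $f\ge d$ on every arc.

Every real circulation can be rounded to an integer one, changing each arc by less than $1$~\cite{amo}. Put $J=\lfloor\log(d/8)\rfloor$ and $F_0=f$. For $1\le j\le J$, choose a circulation $F_j$ whose values are multiples of $2^j$ and are within $2^j$ of $(1-2^{j+2}/d)f$. Then $F_0-F_1$ is within $2$ of $8f/d$. For $1\le j<J$, the difference $F_j-F_{j+1}$ is within $3\cdot2^j$ of $2^{j+2}f/d$. Also, $F_J\ge f/2-2^J\ge0$.

So each $(F_j-F_{j+1})/2^j$ is a nonnegative integer circulation with at most $8m+3$ on the return arc. Likewise, $F_J/2^J$ is one with at most $16m$ on the return arc. Delete that arc and decompose these flows into unit paths. Each path is the itinerary of one coin, of value $2^j$ or $2^J$ respectively. This uses at most $(8m+3)J+16m$ coins.

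For the lower bound, take $\lfloor m/4\rfloor$ sources of value at least $4d$. From each, divide off $x$ and pool it back, for $x=d,\dots,3d$. The final coins of each source have at least $2d+1$ distinct subset sums, so they number at least $\log(2d+1)$.
\end{proof}

\section{Few Wallets}

To force order $m^2$ coins, the attack of Theorem~\ref{thm:lower} uses order $m$ nodes at once. One might hope that a small group of users is safe, even when it holds a large supply. This holds only for very small groups.

\subsection*{A Logarithmic Threshold}

\begin{theorem}\label{thm:width}
\textup{(a)} For every $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. If $d\ge\sqrt M$, then against every online policy the adversary can force $N\ge P(M/2)\ge c_\varepsilon m^{2-\varepsilon}$, using a history with one source and width at most $C_\varepsilon\log(2m)$.

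\textup{(b)} Let $n=\lceil\log m\rceil$ and $K=2\cdot10^w\binom{n+w}{w}$. The proportional rule with parameter $K$ serves every $(M,d)$-history of width at most $w$ within the bounds~\eqref{eq:count}. In particular, if $m\to\infty$ and $w=o(\log m)$, then $P(M/2)\le m^{1+o(1)}$ and $N\le m^{1+o(1)}\log(2d)$.
\end{theorem}

For part (a), we use sorting as a separator and recurse. The separations multiply, while the widths only add.

\begin{lemma}\label{lem:amp}
Let $s\ge2$ be an integer. A $(V,\delta)$-separator of width $w$ yields a $((2s+1)V,\,s\delta)$-separator of width at most $w+2s$.
\end{lemma}

\begin{proof}
Take a node of value at least $(2s+1)V$ and density $\rho\ge4s\delta$. Sort it, and stop as soon as a round produces a density outside $[\rho-s\delta,\rho+s\delta]$. Until then, the densities between rounds are at least $3s\delta\ge4\delta$ and occupy at most $2s+1$ bins. One of these bins holds value at least $V$, so sorting cannot halt. By Lemma~\ref{lem:sort}, we eventually win or stop. At most $2s$ nodes wait while the given separator runs.
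\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}(a)]
By decreasing $c_\varepsilon$, we may assume $m\ge8000$. Choose an integer $s\ge2$ with $s\ge(2s+1)^{1-\varepsilon}$. Let $L$ be the largest integer with $(2s+1)^L\le m/8000$, and put
\[
V=4d(2s+1)^L\le\frac M{2000},\qquad\delta=\frac{s^L}{16d},\qquad D=\Big\lfloor\frac1{64\delta}\Big\rfloor .
\]
Since $d\ge m$, we have $1/(64\delta)\ge2000$. Hence $D\ge2$ and $1/D\le128\delta$. Lemmas~\ref{lem:base} and~\ref{lem:amp} give a $(V,\delta)$-separator of width at most $2+2sL$.

Sort the whole supply with this separator. After every win, pool everything and restart. At most $129$ bins can be occupied, so the width is at most $130+2sL$.

Eventually sorting halts without a win. The nodes of density below $4\delta$ then carry at most $4\delta M\le M/(16D)$ marks. There are at most $125$ other nodes, and they carry at most $125V/D\le M/(16D)$ marks. So the coins of value at least $D$ are worth at most $M/4$, and
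\[
P(M/2)\ge\frac M{4D}\ge ms^L\ge m\Big(\frac m{8000(2s+1)}\Big)^{1-\varepsilon}.\qedhere
\]
\end{proof}

For part (b), we trace the error of a node backwards in time. This leads to the following process.

\begin{definition}
An \emph{averaging process} acts on finitely many cells, each with a mass $b_i\ge1$ and a level $h_i\ge0$. Each of its finitely many steps starts with one of two operations.
\begin{description}
\item[Cloning] replaces a cell by two cells that have its level and share its mass.
\item[Averaging] replaces cells $X,Y$ of masses $x,y$ by one cell of mass $x+y$ and level $(xh_X+yh_Y)/(x+y)$, at a \emph{cost} of $\frac{xy}{x+y}|h_X-h_Y|$.
\end{description}
The step ends with an arbitrary adjustment of the levels. The \emph{input} of the process is the initial $\sum_ib_ih_i$ plus the sum of all upward adjustments, each weighted by the mass of its cell. A cell is \emph{active} if its level is positive.
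\end{definition}

\begin{lemma}\label{lem:avg}
Let $r,n\ge0$ be integers. Suppose that initially and after every step there are at most $r$ active cells, of total mass at most $2^n$. Then the total cost is at most $10^r\binom{n+r}{r}-1$ times the input.
\end{lemma}

\begin{proof}
Let $R(r,n)$ be the supremum of the ratio of cost to input. Clearly $R(0,n)=0$. Let $r\ge1$.

\emph{Removing upward adjustments.} Write each adjustment as a multiplication of each level by a factor in $[0,1]$, followed by a nonnegative addition. The levels are then a sum of components, one for the initial state and one for each addition. After it appears, a component undergoes only the operations and the multiplications. It is bounded by $h$, so it satisfies the hypotheses. Inputs add and costs are subadditive.

We may therefore assume that all adjustments are downward and that initially $\sum_ib_ih_i=1$. This sum never increases. The highest level $\tau$ is at most $1$, and it never increases either.

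\emph{Bands.} Cover $[0,1]$ by the bands $[2^{-i},2^{1-i}]$ of index $i=1,\dots,n$, and by one more band $[0,2^{-n}]$ of index $n$. Fix a band $[\alpha,\beta]$ of index $i$. Its length is $2^{-i}$. Between steps, the cells of level above $\alpha$ have total mass at most $2^i$. Put
\[
\gamma=\max\{\alpha,\min\{\tau,\beta\}\},\qquad\mu=\frac{\alpha+\gamma}2,
\]
and define the tent function
\[
u(h)=(\min\{h-\alpha,\gamma-h\})_+=(h-\alpha)_+-2(h-\mu)_++(h-\gamma)_+ .
\]
The levels $u(h)$ form an averaging process with the same cells and operations, and with suitable adjustments. A cell of level $0$ or $\tau$ has $u=0$. So the new process has at most $r-1$ active cells, of total mass at most $2^i$.

\emph{Input of the new process.} Let $\Phi$ be the mass-weighted sum of $(h-\mu)_+$ over all cells. Let $g\ge0$ be the drop in $\Phi$ caused by an averaging, with $\mu$ held at its value before the step. Initially $\Phi\le1$. It rises only when $\mu$ decreases, and the total rise is at most $\frac12\cdot2^{-i}\cdot2^i$. Hence $\sum g\le3/2$.

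The initial state contributes at most $1$ to the input of the new process. Because $(h-\alpha)_+$ and $(h-\gamma)_+$ are convex, passing from the mean of $u$ to $u$ of the mean contributes at most $2g$ at each averaging. Because $u$ is $1$-Lipschitz, the downward adjustments of $h$ contribute at most $1$ in total. Decreasing $\gamma$ only lowers $u$. The input is thus at most $5$, and the new process costs at most $5R(r-1,i)$.

\emph{Cost of the original process.} Let $\bar h$ denote $h$ clipped to $[\alpha,\gamma]$. At an averaging, $|h_X-h_Y|$ is the sum over all bands of $|\bar h_X-\bar h_Y|$. If both levels are on one side of $\mu$, the term of our band equals $|u(h_X)-u(h_Y)|$. Otherwise, say $\bar h_X=\mu+p$ and $\bar h_Y=\mu-q$ with $p,q\ge0$. The term then equals $|u(h_X)-u(h_Y)|+2\min\{p,q\}$, while
\[
g=\min\{x(h_X-\mu),\,y(\mu-h_Y)\}\ge\frac{xy}{x+y}\min\{p,q\}.
\]
So the band contributes at most $5R(r-1,i)+2\sum g\le5R(r-1,i)+3$ to the cost.

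Summing over the bands gives
\[
R(r,n)+1\le10\sum_{i=0}^n\big(R(r-1,i)+1\big).
\]
The lemma follows by induction on $r$, since $\sum_{i=0}^n\binom{i+r-1}{r-1}=\binom{n+r}r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}(b)]
We may assume $K\le d$. Fix a denomination and a node $B$ of value $b$, and stop the history when $B$ is created. Give $B$ level $1$ and all other unspent nodes level $0$. Let the mass of a node be its value divided by $d$. Now run the history backwards, so that poolings become clonings and divisions become averagings. This is an averaging process without adjustments. It has input $b/d$ and at most $w$ cells, of total mass $m\le2^n$.

In forward time, the sum of $h_A\,e(A)$ over the unspent nodes $A$ is unchanged by pooling. By~\eqref{eq:div}, a division changes it by $(h_X-h_Y)\eta$. Hence
\begin{equation}\label{eq:dual}
e(B)=\sum_{\text{sources }A}h_A\,e(A)+\sum_{\text{divisions}}(h_X-h_Y)\,\eta .
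\end{equation}
All masses are at least $1$. So the first sum is at most $b/d$ in absolute value, and each $|h_X-h_Y|$ is at most twice the cost of the corresponding averaging. Lemma~\ref{lem:avg} now gives $|e(B)|\le Kb/d$, and Lemma~\ref{lem:count} applies. If $w=o(n)$, then $10^w\binom{n+w}w=2^{o(n)}$, so $K=m^{o(1)}$.
\end{proof}

\noindent\textit{\textbf{Discussion.}}
Theorem~\ref{thm:pay} determines the cost of a prescribed amount up to a constant factor, but our bounds on the total number of coins do not quite match. For $\sqrt M\le d\le M/4$, the optimal online guarantee lies between $\Omega(m^2+m\log d)$ and $O(m^2\log(2d^2/M))$. We do not know its exact order when $d/\sqrt M$ and $m$ both grow.

All our lower bounds concern adversarial histories, which may be very long, and ordinary traffic may fragment coins more slowly. We also count transactions only, and do not model what their timing reveals. Within this model, Theorem~\ref{thm:lower} shows that a system whose minimum amount is far below $\sqrt M$ must allow some merges if it is to guarantee that most of its money stays in coins larger than one satoshi.

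\begin{thebibliography}{99}\small

\bibitem{amo} R.~K. Ahuja, T.~L. Magnanti and J.~B. Orlin. \emph{Network Flows}. Prentice Hall, 1993.

\bibitem{ajtai} M.~Ajtai, J.~Aspnes, M.~Naor, Y.~Rabani, L.~J. Schulman and O.~Waarts. Fairness in scheduling. \emph{J. Algorithms} 29, 1998.

\bibitem{bansal} N.~Bansal, M.~Prabhu, S.~Singla and S.~M. Sundaram. The cube-root phenomenon in online carpooling. arXiv:2609.21348, 2026.

\bibitem{bgz} M.~Braverman, S.~Garg and O.~Zamir. Tight space complexity of the coin problem. \emph{FOCS}, 2021.

\bibitem{brody} J.~Brody and E.~Verbin. The coin problem and pseudorandomness for branching programs. \emph{FOCS}, 2010.

\bibitem{caceres} M.~C\'aceres, M.~Cairo, A.~Grigorjew, S.~Khan, B.~Mumey, R.~Rizzi, A.~I. Tomescu and L.~Williams. Width helps and hinders splitting flows. arXiv:2207.02136, 2022.

\bibitem{chazelle} B.~Chazelle. The total $s$-energy of a multiagent system. \emph{SIAM J. Control Optim.} 49, 2011.

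\bibitem{fagin} R.~Fagin and J.~H. Williams. A fair carpool scheduling algorithm. \emph{IBM J. Res. Dev.} 27, 1983.

\bibitem{grigorjew} A.~Grigorjew, W.~Jiamjitrak, B.~Mumey and A.~I. Tomescu. Width parameters for minimum flow decomposition. arXiv:2409.20278, 2024.

\bibitem{hearn} M.~Hearn. Merge avoidance. Blog post, 2013.

\bibitem{fistful} S.~Meiklejohn et al. A fistful of bitcoins: characterizing payments among men with no names. \emph{IMC}, 2013.

\bibitem{mumey} B.~Mumey, S.~Shahmohammadi, K.~McManus and S.~Yaw. Parity balancing path flow decomposition and routing. \emph{IEEE Globecom Workshops}, 2015.

\bibitem{rsw} Y.~Rabani, A.~Sinclair and R.~Wanka. Local divergence of Markov chains and the analysis of iterative load-balancing schemes. \emph{FOCS}, 1998.

\bibitem{source} J.~E. Sim\~oes, E.~Ferreira, D.~S. Menasch\'e and C.~A.~V. Campos. Blockchain privacy through merge avoidance and mixing services: a hardness and an impossibility result. arXiv:2101.00851, 2021.

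\end{thebibliography}

\end{document}
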